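# A sharp trade-off between splitting and relaxation degree for a class of extended trust-region subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap of the second-order-cone reformulation of an extended trust-region subproblem can be narrowed by splitting the feasible region or by raising the degree of the relaxation. We determine the trade-off between the two for minimizing $d^TQd$ subject to $\|d\|\le1$, $d\ge0$, $\mathbf 1^Td\ge1$, where $\|Q\|\le\kappa$ and $d^TQd\ge\|d\|^2$ on the nonnegative orthant. For a fixed, sufficiently large $\kappa$, a fixed relative accuracy and even degrees $2\le r\le\sqrt n$, the worst-case number of convex pieces is $\exp(\Theta(n\log r/r^2))$. Only pieces are counted, and their descriptions may have any size. The lower bound allows objective-dependent pieces and full moment relaxations. It follows from a size–degree inequality for the Motzkin–Straus program of an arbitrary graph. The upper bound uses objective-independent hyperplanes and linear programming bounds. Without the last cut, explicit instances need $\exp(\Theta(n))$ pieces to eliminate the gap exactly, however high the degree.

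**Keywords.** Extended trust-region subproblem, second-order-cone reformulation, duality gap, branch and bound, sum of squares, copositivity.

**2020 Mathematics Subject Classification.** 90C20, 90C22, 90C23, 90C26, 90C60.

## 1. Introduction

The subject of this paper is the extended trust-region subproblem with $m$ linear cuts,

$$
(\mathrm{ETR}_m)\qquad \min\ d^TQ_0d+2b_0^Td\quad\text{s.t.}\quad \|d\|^2\le1,\quad b_i^Td+c_i\ge0\quad(i=1,\dots,m),
$$

where $d\in\mathbb R^n$ and the symmetric matrix $Q_0$ may be indefinite. The problem is solvable in polynomial time for fixed $m$ [6] and is NP-hard in general.

The second-order-cone (SOC) reformulation multiplies each cut by the ball constraint and by the other cuts. Its semidefinite relaxation is called the SDPR-SOCR. In 2003, Sturm and Zhang [26] proved it exact for one cut. In 2013, Burer and Anstreicher [9] proved exactness for two parallel cuts and found a gap for two intersecting ones. In 2015, Burer and Yang [11] extended exactness to any number of cuts that do not meet inside the ball. Yuan et al. [29] characterized the instances with two cuts that have a gap. In 2024, Wang [28] showed that this gap is strictly narrowed by splitting the region along any intermediate hyperplane through the intersection of the two cuts. Repeated splitting closed the gap numerically within six iterations in all reported experiments.

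A second remedy is to multiply more constraints together, as in the reformulation-linearization technique [25] and the moment hierarchy [19]. Both remedies are used for copositivity: subdivision by Bundfuss and Dür [8], and higher degree by Bomze and de Klerk [7]. In 2026, Ahmadi et al. [2] showed that subdivision can replace degree growth in sum-of-squares certificates of strict positivity.

Several related lower bounds are known. Grigoriev [16], Schoenebeck [24] and Tulsiani [27] bound the degree when there is no splitting. The bounds for general branching in [12, 13, 15] concern integer programs. Bounds for semidefinite extended formulations [21] concern a single formulation serving all objectives, whereas a splitting may be tailored to one objective. The size–degree inequalities of [4, 5] count monomials or clauses, and not regions.

We ask how many pieces are needed when both remedies are available. We answer this for

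$$
(P_Q)\qquad \min\ d^TQd\quad\text{s.t.}\quad\|d\|^2\le1,\quad d\ge0,\quad \mathbf 1^Td\ge1,
$$

where $Q$ belongs to the class of symmetric matrices

$$
\mathcal Q_n(\kappa)=\{Q:\ \|Q\|\le\kappa,\ \ d^TQd\ge\|d\|^2\text{ for all }d\ge0\}.
$$

Every strictly copositive matrix lies in such a class after scaling. For $n\ge2$, $(P_Q)$ is a strictly feasible instance of $(\mathrm{ETR}_{n+1})$. Its value $v(Q)>0$ is attained on the standard simplex, so its difficulty comes from the cuts and not from the ball. We prove three results.

- For an absolute constant $\kappa_0$ and all large $n$, some $Q\in\mathcal Q_n(\kappa_0)$ needs $\exp(\Omega(n\log r/r^2))$ convex pieces before relaxations of degree $r$ give even a nonnegative bound. This holds for all even $r$ up to a constant multiple of $n$ (Theorem 10).
- For fixed $\kappa$ and $\varepsilon$ and even $r\le\sqrt n$, one sequence of $\exp(O(n\log r/r^2))$ hyperplane splits gives a bound of at least $(1-\varepsilon)v(Q)$ for every $Q\in\mathcal Q_n(\kappa)$ (Theorem 16). The pieces are described by their vertices, which may be exponentially many, so this is not a running-time bound.
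- If the cut $\mathbf 1^Td\ge1$ is removed, there are explicit instances for which exact elimination of the gap needs $\exp(\Theta(n))$ pieces at every degree (Theorem 13 and Example 18).

The lower bounds rest on one observation. In barycentric coordinates, a feasible point of a relaxation of degree $r$ is a probability distribution on $r$-tuples of points. It stays feasible when conditioned on all $r$ points lying in a given piece. With $N$ pieces, semidefiniteness forces the points to share a piece with probability at least $N^{1-r}$.

Throughout, $r\ge2$ is even, logarithms are natural, $\|Q\|$ is the spectral norm and $A\bullet B=\operatorname{tr}AB$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $e_i$ for a coordinate vector. We put $J=\mathbf 1\mathbf 1^T$, $[n]=\{1,\dots,n\}$ and $\Delta=\{d\ge0:\mathbf 1^Td=1\}$.

## 2. Main theoretical results

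### 2.1. Some preliminary notions and results

**Definition 1.** A *splitting* of a set into $N$ pieces is a family of $N$ closed convex sets whose union contains it. A *description* of a piece $K$ is a family $\mathcal G$, of any size, of functions of $d$ and finitely many auxiliary variables $z$, such that:

1. each $G\in\mathcal G$ is an affine symmetric-matrix-valued function (counted as degree 1) or a concave scalar quadratic (degree 2);
2. for every $d\in K$ there is a $z$ with $G(d,z)\succeq0$ for all $G\in\mathcal G$.

A *relaxation of degree $r$* on $K$ is the program

$$
\inf\ L(d^TQd)\quad\text{s.t.}\quad L(1)=1,\qquad L\big(q^T(G_1\otimes\cdots\otimes G_t)\,q\big)\ge0, \tag{1}
$$

or a program obtained from it by deleting inequalities. Here $L$ is a linear functional on polynomials in $(d,z)$ of degree at most $r$. The inequalities range over all $t\ge0$, $G_i\in\mathcal G$ and polynomial vectors $q$ with $2\deg q+\sum_i\deg G_i\le r$. Given a relaxation on each piece, the *bound* of the splitting is the smallest of their values.

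**Remark 2.** The SDPR-SOCR is a relaxation of degree 2. To see this, let $\mathcal G$ contain the cuts, $1-\|d\|^2$ and $\left(\begin{smallmatrix}1&d^T\\ d&I\end{smallmatrix}\right)$. Definition 1 also covers Kronecker product constraints [3] and the hierarchies of [19, 25] applied to such descriptions. The leaves of a tree of hyperplane splits, including pruned leaves, form a splitting. Nonconvex pieces and branching on optimality conditions are not covered.

**Definition 3.** Let $\Gamma$ be a graph on $[n]$, and let $M,D$ be positive integers. A *pseudo-stable set of size $M$ and degree $D$* is a linear functional $\widetilde E$ on polynomials in $\xi_1,\dots,\xi_n$ of degree at most $D$ with the following properties. It satisfies $\widetilde E(1)=1$, is nonnegative on squares, and vanishes on all multiples, of degree at most $D$, of

$$
\xi_i^2-\xi_i,\qquad \xi_i\xi_j\ \ (ij\text{ an edge}),\qquad \sum_i\xi_i-M.
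$$

In other words, $\widetilde E$ is feasible for the degree-$D$ moment relaxation of the statement that $\Gamma$ has a stable set of size $M$. Besides Hoeffding's inequalities [18], we use two known theorems.

**Theorem 4 ([22]).** *If $\Gamma$ has adjacency matrix $A$ and stability number $\alpha$, then $\min_{d\in\Delta}d^T(I+A)d=1/\alpha$.*

**Theorem 5 ([16, 24]).** *For every positive integer $C$ there is $\delta>0$ with the following property. Choose $C\nu$ equations $x_ix_jx_l=b$ in $\nu$ variables, with the three-element index sets and the signs $b\in\{\pm1\}$ independent and uniform. With probability tending to one as $\nu\to\infty$, there is a linear functional $\widehat E$ on polynomials of degree at most $\delta\nu$ that satisfies $\widehat E(1)=1$, is nonnegative on squares, and vanishes on all multiples, within this degree, of the polynomials $x_i^2-1$ and $x_ix_jx_l-b$.*

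### 2.2. Passing from the feasible region to one piece

Let $V\subset\mathbb R^n$ be finite and nonempty. Introduce a variable $\lambda_a$ for each $a\in V$ and put $\sigma=\sum_a\lambda_a$. Let $\mathcal T_r(V)$ be the convex cone generated by the forms $\lambda^\beta q(\lambda)^2$ of degree $r$, where $\lambda^\beta$ is a monomial and $q$ is a form.

**Definition 6.** A linear functional $\Lambda$ on forms of degree $r$ in $\lambda$ is *admissible* if it is nonnegative on $\mathcal T_r(V)$ and $\Lambda(\sigma^r)=1$. In that case

$$
\pi(a_1,\dots,a_r)=\Lambda(\lambda_{a_1}\cdots\lambda_{a_r})
$$

is a permutation-invariant probability distribution on $V^r$, which we also call admissible. Set

$$
w_r(Q,V)=\min\{\mathbb E_\pi[a_1^TQa_2]:\ \pi\text{ admissible on }V^r\}.
$$

For $r=2$, an admissible distribution is a nonnegative positive semidefinite matrix whose entries sum to one. The next lemma lets us ignore how a piece is described.

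**Lemma 7.** *If $V\subseteq K$, then every relaxation of degree $r$ on $K$ has value at most $w_r(Q,V)$.*

**Proof.** For each $a\in V$, choose $y_a=(a,z_a)$ satisfying the description. For a polynomial $p$ of degree at most $j$, define the form

$$
p^{[j]}(\lambda)=\sigma^j\,p\Big(\sigma^{-1}\sum_a\lambda_ay_a\Big).
$$

Given an admissible $\Lambda$, put $L(p)=\Lambda(p^{[r]})$. Then $L(1)=1$ and $L(d^TQd)=\mathbb E_\pi[a_1^TQa_2]$.

If $G\in\mathcal G$ is affine, then $G^{[1]}=\sum_a\lambda_aG(y_a)$. If $G$ is a concave quadratic with quadratic part $-y^TBy$, where $B\succeq0$, then

$$
G^{[2]}=\frac12\sum_{a,b}\lambda_a\lambda_b\big(G(y_a)+G(y_b)+(y_a-y_b)^TB(y_a-y_b)\big).
$$

In both cases all coefficients are positive semidefinite. This property is preserved by Kronecker products and by multiplication by $\sigma$. Hence $(q^T(G_1\otimes\cdots\otimes G_t)q)^{[r]}$ is a sum of terms $\lambda^\beta\tilde q^TC_\beta\tilde q$, with $C_\beta\succeq0$ and $\tilde q$ a vector of forms. It belongs to $\mathcal T_r(V)$, so $L$ is feasible for (1). □

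The second-moment matrix of this $L$ is $\mathbb E_\pi[(1;a_1)(1;a_2)^T]$, with $a_1,a_2\in K$. Our lower bounds therefore survive the addition of the Lorentz separability constraints of [10].

**Lemma 8.** *Let $\pi$ be admissible on $V^r$, let $V$ be the disjoint union of $V_1,\dots,V_N$, and let $\phi:V^r\to\mathbb R$. There is a $j$ with $\pi(V_j^r)>0$ such that $\pi_j=\pi(\,\cdot\mid V_j^r)$ is admissible on $V_j^r$ and*

$$
\mathbb E_{\pi_j}\phi\le\log\mathbb E_\pi\exp(\phi)+(r-1)\log N. \tag{2}
$$

**Proof.** Since $\mathcal T_r(V_j)\subseteq\mathcal T_r(V)$, every $\pi_j$ that is defined is admissible.

As $r$ is even, the binary form $x^r-rxy^{r-1}+(r-1)y^r$ is nonnegative by convexity, and so it is a sum of squares. Substitute $x=\sigma_j:=\sum_{a\in V_j}\lambda_a$ and $y=\sigma/N$, and sum over $j$. This shows that $\sum_j\sigma_j^r-N^{1-r}\sigma^r$ is a sum of squares. The event $\mathcal E=\bigcup_jV_j^r$ thus satisfies

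$$
\pi(\mathcal E)=\Lambda\Big(\sum_j\sigma_j^r\Big)\ge N^{1-r}.
$$

By Jensen's inequality,

$$
\mathbb E_\pi[\phi\mid\mathcal E]\le\log\mathbb E_\pi[\exp(\phi)\mid\mathcal E]\le\log\mathbb E_\pi\exp(\phi)+(r-1)\log N.
$$

The left side is a convex combination of the numbers $\mathbb E_{\pi_j}\phi$, so one of them satisfies (2). □

### 2.3. The number of pieces needed to narrow the gap

The following theorem converts a degree lower bound for the unsplit stable set problem into a lower bound on the number of pieces. The ratio $D^2/M$ in (4) parallels the size–degree inequalities of [4, 5]. The passage to $k$-element subsets is related to birthday repetition [1], and transporting moment functionals by polynomial substitution follows [27].

**Theorem 9.** *Let $\Gamma$ be any graph, with adjacency matrix $A$, that has a pseudo-stable set of size $M$ and degree $D$. Suppose that $0<\eta\le1$ and $2r\le D\le\eta M/4$. In every splitting of $\Delta$ into $N$ pieces, some piece contains a finite set $W\subseteq\Delta$ with*

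$$
w_r(I+A,W)\le\frac{1+\eta}{M}+\frac{48\,r^2\log N}{\eta D^2\log(r+1)}. \tag{3}
$$

*In particular, if relaxations of degree $r$ give a bound of at least $(1+2\eta)/M$ for the objective $d^T(I+A)d$, then*

$$
\log N\ge\frac{\eta^2}{48}\cdot\frac{D^2}{M}\cdot\frac{\log(r+1)}{r^2}. \tag{4}
$$

**Proof.** Put $k=\lfloor D/(2r)\rfloor$, so that $k\ge D/(4r)$. Let $V=\{\mathbf 1_S/k:S\subseteq[n],\ |S|=k\}\subseteq\Delta$. We index its points by the sets $S$, and write $\xi_S=\prod_{i\in S}\xi_i$.

*Step 1: construction of a distribution.* Define $\Lambda$ by substituting $\lambda_S=\xi_S/\binom Mk$ and applying $\widetilde E$. Modulo the relations $\xi_i^2=\xi_i$, a generator $\lambda^\beta q^2$ of $\mathcal T_r(V)$ becomes a positive multiple of $(\xi_U\tilde q)^2$, where $U\subseteq[n]$ and $\deg(\xi_U\tilde q)\le rk\le D/2$. Hence $\Lambda$ is nonnegative on $\mathcal T_r(V)$. The associated weights are

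$$
\pi(S_1,\dots,S_r)=\binom Mk^{-r}\widetilde E(\xi_{S_1\cup\dots\cup S_r}).
$$

They vanish unless the union is stable. On the support of $\pi$, the points $a_i=\mathbf 1_{S_i}/k$ therefore satisfy

$$
a_i^T(I+A)a_j=|S_i\cap S_j|/k^2. \tag{5}
$$

*Step 2: the law of the overlaps.* Put $Z=\sum_{i<j}|S_i\cap S_j|$ and $s_u=\sum_{|U|=u}\xi_U$. Modulo $\xi_i^2=\xi_i$, we have $(\sum_i\xi_i)s_u=(u+1)s_{u+1}+us_u$. Induction gives $\widetilde E(s_u)=\binom Mu$ for $u\le D$.

Let $c_u(y)$ count the $r$-tuples of $k$-element sets that have a prescribed union of size $u$ and satisfy $Z=y$. Then

$$
\pi(Z=y)=\binom Mk^{-r}\sum_{u\le rk}c_u(y)\,\widetilde E(s_u)=\binom Mk^{-r}\sum_{u\le rk}c_u(y)\binom Mu.
$$

This is the probability that $Z=y$ for $r$ independent uniform $k$-element subsets of $[M]$. In particular, $\pi$ has total mass one and is admissible.

*Step 3: an exponential moment.* Put $\rho=k/M$ and $t=\eta\log(r+1)/(r+1)$. For the independent subsets of Step 2, let $y_{iv}$ be the indicator of $v\in S_i$. Then

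$$
\exp(tZ)=\prod_{v\in[M]}\prod_{i<j}\big(1+(\exp(t)-1)\,y_{iv}y_{jv}\big).
$$

After reduction by $y_{iv}^2=y_{iv}$, this is a multilinear polynomial with nonnegative coefficients. A uniform $k$-element subset contains a given set of $l$ elements with probability at most $\rho^l$. Replacing the $y_{iv}$ by independent Bernoulli variables of mean $\rho$ can therefore only increase the expectation. Thus

$$
\mathbb E_\pi\exp(tZ)\le\psi^M,\qquad \psi=\mathbb E\exp\Big(t\binom Y2\Big),\qquad Y\sim\operatorname{Bin}(r,\rho).
$$

Use $\exp(x)-1\le x\exp(x)$, the estimate $\Pr(Y=b)\le\binom rb\rho^b$, and the identity $\binom rb\binom b2=\binom r2\binom{r-2}{b-2}$. With $b=l+2$, they give

$$
\psi-1\le t\binom r2\rho^2\exp(t)\sum_{l=0}^{r-2}\frac{(r\rho)^l}{l!}\exp\Big(\frac{t\,l(l+3)}2\Big).
$$

The function $\log x/x$ decreases for $x\ge3$, and $3\le l+3\le r+1$. Hence $t(l+3)\le\log(l+3)$. For $l\ge1$, the last exponential is then at most

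$$
(l+3)^{l/2}\le2^l\,l^{l/2}\le2^l\,l!.
$$

Since $2r\rho\le\eta/4$, the sum is at most $(1-\eta/4)^{-1}$. Also $\exp(t)\le3^{\eta/3}\le1+\eta/2$, and $(1+\eta/2)/(1-\eta/4)\le1+\eta$. Consequently,

$$
\log\mathbb E_\pi\exp(tZ)\le M(\psi-1)\le t\binom r2k^2\,\frac{1+\eta}M. \tag{6}
$$

*Step 4: choice of a piece.* Assign each point of $V$ to a piece containing it, and apply Lemma 8 with $\phi=tZ$. Let $W=V_j$ be the resulting class. By (5) and permutation invariance,

$$
\mathbb E_{\pi_j}Z=\binom r2k^2\,\mathbb E_{\pi_j}[a_1^T(I+A)a_2].
$$

Now (2) and (6) give

$$
w_r(I+A,W)\le\frac{1+\eta}M+\frac{2\log N}{rtk^2}\le\frac{1+\eta}M+\frac{3\log N}{\eta k^2\log(r+1)}.
$$

Since $k\ge D/(4r)$, this proves (3). Lemma 7 then gives (4). □

We apply Theorem 9 to the conflict graph [14] of a system of parity equations, as was done for unsplit relaxations in [24, 27].

**Theorem 10.** *There are absolute constants $\kappa_0,c>0$ such that, for every sufficiently large $n$, some $Q\in\mathcal Q_n(\kappa_0)$ has the following property. Let $2\le r\le cn$ be even. In every splitting of the feasible region of $(P_Q)$ into*

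$$
N<\exp(c\,n\log r/r^2)
$$

*pieces, there is a piece on which every relaxation of degree $r$ has negative value.*

**Proof.** Put $M=\lfloor n/4\rfloor$ and $\nu=\lceil M/190\rceil$. Draw $200\nu$ equations as in Theorem 5.

By Hoeffding's inequality, a fixed assignment satisfies more than $110\nu$ equations with probability at most $\exp(-\nu)$. With probability tending to one, none of the $2^\nu$ assignments does so.

A given equation shares a variable with at most $200\nu\cdot9/\nu=1800$ others in expectation. Call it *crowded* if it shares a variable with more than $B=80\cdot1800$ others. By Markov's inequality, the expected number of crowded equations is at most $2.5\nu$. So with probability at least $3/4$, at most $10\nu$ are crowded.

For large $n$, fix a system that has both properties and admits the functional $\widehat E$ of Theorem 5. Keep exactly $M$ equations that are not crowded.

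Form a graph with four vertices for each kept equation, one for each satisfying assignment of its three variables. Join two vertices if they give some variable different values. Add at most three isolated vertices to obtain a graph $\Gamma$ on $n$ vertices. Its maximum degree is at most $4B+3$. Apart from the added vertices, a stable set consists of consistent assignments to distinct equations. Hence, for large $n$,

$$
\alpha(\Gamma)\le110\nu+3\le\tfrac23M.
$$

For the vertex given by an assignment $(s_i,s_j,s_l)$ to $(x_i,x_j,x_l)$, substitute

$$
\xi=\tfrac18(1+s_ix_i)(1+s_jx_j)(1+s_lx_l).
$$

For the added vertices, substitute $\xi=0$. Modulo $x_i^2=1$, these polynomials are idempotent, and those of adjacent vertices have product zero. The four polynomials of an equation $x_ix_jx_l=b$ sum to $(1+bx_ix_jx_l)/2$, which equals one modulo that equation. Thus $\widehat E$ induces a pseudo-stable set of size $M$ and degree

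$$
D=\lfloor\min\{\delta\nu/3,\ M/64\}\rfloor.
$$

For large $n$, this is at least a positive absolute constant times $n$.

Let $A$ be the adjacency matrix of $\Gamma$, and set

$$
Q=4(I+A)-\frac9{2M}J.
$$

For $d\ge0$, Theorem 4 gives $3d^T(I+A)d\ge\frac9{2M}(\mathbf 1^Td)^2$. Therefore $d^TQd\ge d^T(I+A)d\ge\|d\|^2$. As $n\le5M$, we also have $\|Q\|\le16B+40=:\kappa_0$.

The feasible region of $(P_Q)$ contains $\Delta$, so we may apply Theorem 9 with $\eta=1/16$. For a sufficiently small absolute $c$, the hypotheses on $r$ and $N$ imply that $2r\le D$ and that the right side of (3) is less than $9/(8M)$. Some piece then contains a finite set $W\subseteq\Delta$ with

$$
w_r(Q,W)=4w_r(I+A,W)-\frac9{2M}<0.
$$

Lemma 7 completes the proof. □

**Remark 11.** The same matrix $Q$ serves for all $r$. To certify merely that $v(Q)\ge0$, a method covered by Definition 1 must therefore use either $n^{\Omega(n^{1/3})}$ pieces or a relaxation of degree greater than $n^{1/3}$. The case $r=2$ also gives an exponential lower bound for the simplicial copositivity certificates of [2, 8].

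### 2.4. The number of pieces needed to eliminate the gap

We now remove the cut $\mathbf 1^Td\ge1$, so that the origin becomes feasible. The next lemma is a form of an observation of Laurent and Vargas [20] on copositive matrices bordered by zeros. We include its proof.

**Lemma 12.** *If $0\notin V$ and $w_2(Q,V)<0$, then $w_r(Q,V\cup\{0\})<0$ for every even $r\ge2$.*

**Proof.** Suppose that $w_r(Q,V\cup\{0\})\ge0$. Let $\lambda_0$ be the variable of the origin, and put

$$
F_2=\sum_{a,b\in V}\lambda_a\lambda_b\,a^TQb,\qquad F=\Big(\lambda_0+\sum_{a\in V}\lambda_a\Big)^{r-2}F_2.
$$

The cone $\mathcal T=\mathcal T_r(V\cup\{0\})$ is closed, because it is generated by a compact set of forms whose integrals over the simplex are positive. It contains all monomials of degree $r$, so every nonzero element of its dual is a positive multiple of an admissible functional. All these functionals are nonnegative at $F$. Hence $F\in\mathcal T$.

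Write $F$ as a sum of nonzero terms $\lambda^\beta q^2$, and regard each as a polynomial in $\lambda_0$. Each leading coefficient is a monomial times a nonzero square. It is nonnegative on the orthant, so leading coefficients cannot cancel. Every term therefore has degree at most $r-2$ in $\lambda_0$. Comparing coefficients of $\lambda_0^{r-2}$ gives $F_2\in\mathcal T_2(V)$. Thus $w_2(Q,V)\ge0$, a contradiction. □

**Theorem 13.** *Let $H$ be a copositive matrix of order $\ell$ with $|H_{ij}|\le1$. Suppose that $H\bullet P=-\gamma<0$ for some nonnegative positive semidefinite $P$ whose entries sum to one. With $m=n=\ell k$, consider*

$$
\min\ d^T(I_k\otimes H)d\quad\text{s.t.}\quad\|d\|^2\le1,\quad d\ge0, \tag{7}
$$

*whose value is zero. For every splitting of its feasible region into $N$ pieces:*

1. *relaxations of degree 2 give a bound of at most $-\gamma+\sqrt{2\log N/k}$;*
2. *if $N<\exp(\gamma^2k/2)$, there is a piece on which every relaxation, of every degree, has negative value.*

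By conic duality, such a $P$ exists exactly when $H$ is not the sum of a positive semidefinite matrix and a nonnegative matrix.

**Proof.** Put $Q=I_k\otimes H$. Let $V$ consist of the feasible unit vectors $k^{-1/2}(e_{i_1};\dots;e_{i_k})$ with $i_1,\dots,i_k\in[\ell]$. The matrix $\pi=P^{\otimes k}$ is admissible on $V^2$. Under $\pi$, the quantity $a_1^TQa_2$ is an average of $k$ independent variables in $[-1,1]$, each with mean $-\gamma$. Hoeffding's lemma gives

$$
\log\mathbb E_\pi\exp(t\,a_1^TQa_2)\le-t\gamma+\frac{t^2}{2k}.
$$

Apply Lemma 8 with $\phi=t\,a_1^TQa_2$ and $t=\sqrt{2k\log N}$, or use $\pi$ itself if $N=1$. It follows that every partition of $V$ into $N$ classes has a nonempty class $V_j$ with

$$
w_2(Q,V_j)\le-\gamma+\sqrt{2\log N/k}. \tag{8}
$$

Assigning each point to a piece containing it and using Lemma 7 proves the first statement.

For the second statement, fix $a\in V$. Some piece contains $a/l$ for infinitely many positive integers $l$. Being closed and convex, it contains $\tau a$ for all sufficiently small $\tau\ge0$. Assign $a$ to that piece. Since $V$ is finite, there is a $\tau>0$ such that $\tau V_j\cup\{0\}$ lies in the $j$-th piece for every nonempty class $V_j$. By (8), one class satisfies $w_2(Q,\tau V_j)=\tau^2w_2(Q,V_j)<0$. Now apply Lemmas 12 and 7. □

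## 3. An algorithm and an example

### 3.1. An algorithm attaining the lower bound

We first record a bound that uses no semidefinite constraint. It is the Pólya-type bound of [7], written in the vertices of a polytope.

**Lemma 14.** *For a finite nonempty set $V$, the polytope $\operatorname{conv}V$ has a relaxation of degree $r$ that is a linear program and has value at least*

$$
\min_{a_1,\dots,a_r\in V}\ \frac1{r(r-1)}\sum_{i\ne j}a_i^TQa_j. \tag{9}
$$

**Proof.** Use the description $z\ge0$, $\sum_az_a=1$, $d=\sum_az_aa$, with each equation written as two inequalities. In (1), keep only the inequalities with $q=1$.

Products of at most $r-1$ constraints span all polynomials of degree at most $r-1$. A feasible $L$ therefore vanishes on all multiples of the equations within degree $r$. It follows that $\pi(a_1,\dots,a_r)=L(z_{a_1}\cdots z_{a_r})$ is a permutation-invariant probability distribution and that $L(d^TQd)=\mathbb E_\pi[a_1^TQa_2]$. Averaging over the pairs $i\ne j$ shows that this is at least (9). □

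The following algorithm cuts the feasible region into polytopes on which $\|d\|^2$ varies by a factor of order $r$ at most. It does not use $Q$.

---

**Algorithm 1.** An objective-independent splitting for $(P_Q)$.

**Input:** $n$, an even $r\ge2$, $\kappa\ge1$ and $\varepsilon\in(0,1)$.

**Output:** Polytopes covering the feasible region.

**Step 1:** Set
$$
\theta=\frac{\varepsilon(r-1)}\kappa,\qquad T=1+\frac\theta2,\qquad\omega=\sqrt{\frac{1+\theta}T},\qquad s=\Big\lceil\frac n{T(T-1)}\Big\rceil.
$$

**Step 2:** Set $\tau=1/\omega$ and
$$
U=\{\mathbf 1/\sqrt n\}\cup\{y/\|y\|:\ y\in\mathbb Z_+^n,\ \mathbf 1^Ty=s\},
$$
$$
R=\{d\ge0:\ \mathbf 1^Td\ge1,\ u^Td\le1\text{ for all }u\in U\}.
$$

**Step 3:** For each $u\in U$ in turn, output $R\cap\{u^Td\ge\tau\}$ if it is nonempty, and replace $R$ by $R\cap\{u^Td\le\tau\}$.

**Step 4:** If $\tau<1/\sqrt n$, stop. Otherwise replace $\tau$ by $\tau/\omega$ and go to Step 3.

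---

The choice of $U$ is justified by Maurey's sampling argument [23].

**Lemma 15.** *The function $h(d)=\max_{u\in U}u^Td$ satisfies $\|d\|^2\le T\,h(d)^2$ for all $d\ge0$.*

**Proof.** By homogeneity, assume that $d\in\Delta$, and put $q=\|d\|^2$. If $q\le T/n$, use $u=\mathbf 1/\sqrt n$.

Otherwise $sq\ge1/(T-1)$. Let $y$ be the sum of $s$ independent coordinate vectors, each equal to $e_i$ with probability $d_i$. Then $\mathbb E[y^Td]=sq$ and $\mathbb E\|y\|^2=s+s(s-1)q$. Hence

$$
sq\le h(d)\,\mathbb E\|y\|\le h(d)\sqrt{s+s^2q}.
$$

This gives $h(d)^2\ge q/(1+1/(sq))\ge q/T$. □

**Theorem 16.** *Let $\kappa\ge1$, $0<\varepsilon<1$, and let $2\le r\le\sqrt n$ be even. Algorithm 1 covers the feasible region of $(P_Q)$ by at most $\exp(Cn\log r/r^2)$ polytopes, where $C$ depends only on $\kappa$ and $\varepsilon$. For every $Q\in\mathcal Q_n(\kappa)$, the linear relaxations of Lemma 14 on these polytopes give a bound of at least $(1-\varepsilon)v(Q)$.*

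**Proof.** The initial $R$ is a polytope containing the feasible region. The final $R$ is empty, since its points would satisfy $1\le\mathbf 1^Td\le\tau\sqrt n<1$. So the output is a splitting.

At the start of each pass through Step 3, we have $h\le\omega\tau$ on $R$. By Lemma 15, every point of a piece output during that pass satisfies

$$
\tau^2\le\|d\|^2\le T\omega^2\tau^2=(1+\theta)\tau^2.
$$

Let $a_1,\dots,a_r$ be vertices of such a piece. Their mean $\bar a$ lies in the piece, so

$$
\frac1r\sum_i\|a_i-\bar a\|^2=\frac1r\sum_i\|a_i\|^2-\|\bar a\|^2\le\theta\tau^2\le\theta\,\bar a^TQ\bar a.
$$

Therefore

$$
\begin{aligned}
\frac1{r(r-1)}\sum_{i\ne j}a_i^TQa_j
&=\bar a^TQ\bar a-\frac1{r(r-1)}\sum_i(a_i-\bar a)^TQ(a_i-\bar a)\\
&\ge\Big(1-\frac{\kappa\theta}{r-1}\Big)\bar a^TQ\bar a=(1-\varepsilon)\,\bar a^TQ\bar a.
\end{aligned}
$$

Since $\bar a\ge0$ and $\mathbf 1^T\bar a\ge1$, we have $\bar a^TQ\bar a\ge v(Q)$. Lemma 14 gives the claimed bound.

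It remains to count the pieces. From $T(T-1)\ge\theta^2/4$, $r-1\ge r/2$ and $r^2\le n$, we obtain $s\le C_1n/r^2$ with $C_1=17\kappa^2/\varepsilon^2$. Also $|U|\le\binom{n+s}s$. As $s(1+\log(1+n/s))$ increases with $s$,

$$
\log|U|\le s\big(1+\log(1+n/s)\big)\le C_1\frac n{r^2}\big(1+\log(1+r^2)\big)\le4C_1\frac{n\log r}{r^2}.
$$

The number of passes is at most $1+\log n/\log(\omega^2)$. Since $\theta\ge\varepsilon/\kappa$, this is at most a constant, depending on $\kappa$ and $\varepsilon$, times $\log n$. This factor is absorbed in $C$, because $n\log r/r^2\ge\frac12\log n$ for $2\le r\le\sqrt n$. □

The two bounds together give the trade-off.

**Theorem 17.** *Fix $\kappa\ge\kappa_0$ and $0<\varepsilon<1$. Let $N(n,r)$ be the least $N$ such that every $(P_Q)$ with $Q\in\mathcal Q_n(\kappa)$ has a splitting into at most $N$ pieces, with relaxations of degree $r$, whose bound is at least $(1-\varepsilon)v(Q)$. For all sufficiently large $n$ and all even $2\le r\le\sqrt n$,*

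$$
c\,\frac{n\log r}{r^2}\ \le\ \log N(n,r)\ \le\ C\,\frac{n\log r}{r^2},
$$

*where $c>0$ is absolute and $C$ depends only on $\kappa$ and $\varepsilon$.*

**Proof.** Since $(1-\varepsilon)v(Q)>0$, Theorem 10 gives the lower bound. Theorem 16 gives the upper bound. □

### 3.2. An explicit example

**Example 18.** Let $H$ be the Horn matrix [17], defined by

$$
x^THx=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1},\qquad x_6=x_1.
$$

Its entries are $\pm1$. It is copositive because of the classical identities

$$
\begin{aligned}
x^THx&=(x_1-x_2+x_3-x_4+x_5)^2+4x_2x_5+4x_1(x_4-x_5)\\
&=(x_1-x_2+x_3+x_4-x_5)^2+4x_2x_4+4x_3(x_5-x_4).
\end{aligned}
$$

Consider (7) with this $H$ and $m=n=5k$. Split along $x_4=x_5$ in each of the $k$ blocks. On every resulting piece, the objective is a sum of squares and of nonnegative multiples of products of two cuts. Thus $2^{m/5}$ pieces eliminate the SDPR-SOCR gap.

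Let $A$ be the adjacency matrix of the five-cycle, whose least eigenvalue is $-(1+\sqrt5)/2$. With $\mu=1/\sqrt5$, the matrix

$$
P=\frac\mu5I+\frac{1-\mu}{10}A
$$

is nonnegative and positive semidefinite, and its entries sum to one. Moreover $H\bullet P=2\mu-1$, so $\gamma=1-2/\sqrt5>0.1055$. Theorem 13 gives two conclusions.

- With at most $\exp(m/3600)$ pieces, the SDPR-SOCR gap stays above $0.05$.
- With at most $\exp(m/900)$ pieces, a positive gap remains at every degree.

Hence the least number of pieces that eliminates the gap is $\exp(\Theta(m))$, uniformly in the degree.

Theorem 13 also applies to $(10H+I)/11$, because $(10H+I)\bullet P=21\mu-10<0$. The matrix $Q=I_k\otimes(10H+I)$ belongs to $\mathcal Q_n(51)$. With the cut $\mathbf 1^Td\ge1$, polynomially many pieces give a positive bound for this $Q$ at degree about $\sqrt n$. Without that cut, a nonnegative bound needs exponentially many pieces at every degree.

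## 4. Conclusion

For the problems $(P_Q)$ with $Q\in\mathcal Q_n(\kappa)$, fixed $\kappa\ge\kappa_0$ and fixed relative accuracy, relaxations of even degree $r\le\sqrt n$ need $\exp(\Theta(n\log r/r^2))$ pieces in the worst case. When descriptions of any size are allowed, adapting the pieces to the objective and adding semidefinite constraints can improve only the constant in this exponent. When the origin is feasible, exact elimination of the gap can require exponentially many pieces regardless of the degree.

These results concern a growing number of cuts and do not conflict with the fast termination observed for two cuts in [28]. We have not determined the trade-off for cuts in arbitrary position, or for pieces restricted to descriptions of polynomial size. Our lower bounds hold in both settings, but may not be sharp there.

## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz, "AM with multiple Merlins", in *Proc. CCC*, 2014, pp. 44–55.

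[2] A. A. Ahmadi, S. Dash, Y. Hua and B. Stellato, "Disjunctive sum of squares", 2026, arXiv:2605.28674.

[3] K. M. Anstreicher, "Kronecker product constraints with an application to the two-trust-region subproblem", *SIAM J. Optim.* **27** (2017), pp. 368–378.

[4] A. Atserias and T. Hakoniemi, "Size-degree trade-offs for sums-of-squares and Positivstellensatz proofs", in *Proc. CCC*, 2019, arXiv:1811.01351.

[5] E. Ben-Sasson and A. Wigderson, "Short proofs are narrow—resolution made simple", *J. ACM* **48** (2001), pp. 149–169.

[6] D. Bienstock and A. Michalka, "Polynomial solvability of variants of the trust-region subproblem", in *Proc. SODA*, 2014, pp. 380–390.

[7] I. M. Bomze and E. de Klerk, "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming", *J. Glob. Optim.* **24** (2002), pp. 163–185.

[8] S. Bundfuss and M. Dür, "Algorithmic copositivity detection by simplicial partition", *Linear Algebra Appl.* **428** (2008), pp. 1511–1523.

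[9] S. Burer and K. M. Anstreicher, "Second-order-cone constraints for extended trust-region subproblems", *SIAM J. Optim.* **23** (2013), pp. 432–451.

[10] S. Burer and K. M. Anstreicher, "Applications of the Lorentz positive cone in nonconvex quadratic optimization", 2026, arXiv:2609.32017.

[11] S. Burer and B. Yang, "The trust region subproblem with non-intersecting linear constraints", *Math. Program.* **149** (2015), pp. 253–264.

[12] D. Dadush and S. Tiwari, "On the complexity of branching proofs", in *Proc. CCC*, 2020, arXiv:2006.04124.

[13] S. S. Dey, Y. Dubey and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees", *Math. Program.* **198** (2023), pp. 539–559.

[14] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, "Interactive proofs and the hardness of approximating cliques", *J. ACM* **43** (1996), pp. 268–292.

[15] M. Gläser and M. E. Pfetsch, "Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation", in *Proc. SODA*, 2024, arXiv:2308.04320.

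[16] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity", *Theor. Comput. Sci.* **259** (2001), pp. 613–622.

[17] M. Hall and M. Newman, "Copositive and completely positive quadratic forms", *Proc. Camb. Philos. Soc.* **59** (1963), pp. 329–339.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Am. Stat. Assoc.* **58** (1963), pp. 13–30.

[19] J. B. Lasserre, "Global optimization with polynomials and the problem of moments", *SIAM J. Optim.* **11** (2001), pp. 796–817.

[20] M. Laurent and L. F. Vargas, "Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph", *Math. Oper. Res.* **48** (2023), pp. 1017–1043.

[21] J. R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations", in *Proc. STOC*, 2015, pp. 567–576.

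[22] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán", *Can. J. Math.* **17** (1965), pp. 533–540.

[23] G. Pisier, "Remarques sur un résultat non publié de B. Maurey", in *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, exp. no. 5.

[24] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs", in *Proc. FOCS*, 2008, pp. 593–602.

[25] H. D. Sherali and C. H. Tuncbilek, "A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique", *J. Glob. Optim.* **2** (1992), pp. 101–112.

[26] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions", *Math. Oper. Res.* **28** (2003), pp. 246–267.

[27] M. Tulsiani, "CSP gaps and reductions in the Lasserre hierarchy", in *Proc. STOC*, 2009, pp. 303–312.

[28] M. Wang, "New results on eliminating the duality gap of the second-order-cone reformulation for extended trust-region subproblem with two intersecting cuts", *C. R. Math.* **362** (2024), pp. 1497–1513.

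[29] J. Yuan, M. Wang, W. Ai and T. Shuai, "A necessary and sufficient condition of convexity for SOC reformulation of trust-region subproblem with two intersecting cuts", *Sci. China Math.* **59** (2016), pp. 1127–1140.
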